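# How Many Policies Can a Regression Oracle Handle? Limits of Learning with Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which an agent receives causal bounds from an expert and reaches its reward class $\mathcal F$ only through a regression oracle. Gong and Zhang (2023) obtain regret of order $\sqrt{T\log|\mathcal F|}$ and read it as a logarithmic dependence on the set $\Pi$ of policies induced by $\mathcal F$. We determine the worst-case dependence on $|\Pi|$ for two actions. With $T^q$ least-squares calls and at most $M$ policies, the minimax regret is $\sqrt T\exp(M2^{-\Theta(q)})$, provided $q\ge C$, $M\ge C^q$ and $T\ge e^M$ for an absolute constant $C$. Moreover, for every fixed polynomial budget and $\delta>0$, classes inducing only $O(\log T)$ policies force regret $T^{1-\delta}$ for large $T$. Both lower bounds allow arbitrary losses on individual predictions, and the second also allows treatment-effect regression. The hard classes are nonconvex. For compact convex classes, we show that $O(T^2)$ least-squares calls give regret $\widetilde O(T^{5/6}\log^{1/6}M)$, however large $\mathcal F$ is.

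## 1 Introduction

The statistical cost of a contextual bandit is controlled by its policies. With two actions and an explicit list of $M$ policies, Exp4 has regret $O(\sqrt{T\log M})$ (Auer et al., 2002). Practical algorithms avoid such lists. They fit a class $\mathcal F$ of reward functions by regression, and their guarantees scale with $\log|\mathcal F|$.

The difference matters for transfer learning with a hidden confounder. Gong and Zhang (2023) use causal bounds to prune $\mathcal F$ to a subclass $\mathcal F^*$ and call a least-squares oracle on $\mathcal F^*$. Their Theorem 3.3 gives regret $\widetilde O(\sqrt{T\log|\mathcal F^*|})$ for two actions. By identifying $|\Pi|$ with $|\mathcal F|$, they present this as replacing the $\sqrt{|\Pi|}$ of Zhang and Bareinboim (2021) by $\sqrt{\log|\Pi|}$. However, many functions can induce one policy, and confounding can leave the reward levels uncertain even when few policies remain. We ask whether regression can attain $\sqrt{T\log|\Pi|}$ in that case, given more calls or better losses.

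We give three results, all for two actions. Firstly, we prove a lower bound. Under any fixed polynomial budget of calls, the rate $\sqrt{T\log|\mathcal F^*|}$ cannot be improved by a power of $T$ in the worst case, even if only $O(\log T)$ policies are induced. In particular, no bound of the form $\mathrm{poly}(|\Pi|)\,T^{1-\delta}$ is attainable. Secondly, we give an algorithm that matches the lower bound at long horizons, up to the constant in the second exponent. The dependence on $|\Pi|$ is exponential, and each further factor of $\mathrm{poly}(T)$ in the budget halves the exponent. Thirdly, we show that convexity restores a polynomial dependence on $\log|\Pi|$, although our rate in $T$ is then slower than $\sqrt T$. Table 1 collects the results.

### 1.1 Related work

Regression-based algorithms were developed by Foster et al. (2018), Simchi-Levi and Xu (2021) and Foster et al. (2020), and recently by Qin and Zhang (2026). Gong, You and Zhang (2025) extend the causal-bound approach. Carranza et al. (2023) regress on treatment effects, which removes the complexity of action-independent baselines. All these guarantees depend on the complexity of a real-valued class. A cost-sensitive classification oracle does give $\widetilde O(\sqrt{T\log|\Pi|})$ with polynomially many calls (Agarwal et al., 2014). Our lower bound therefore separates the two kinds of oracle under realizability.

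The closest oracle lower bounds concern adversarial data. Hazan and Koren (2016) show that learning from $N$ optimizable experts takes time $\widetilde\Omega(\sqrt N)$. Attias et al. (2025) prove regret $\Omega(\sqrt{2^dT})$ for ERM-based learners and Littlestone dimension $d$; see also Attias et al. (2026). Since $2^d$ is at most the class size, both bounds are at most polynomial in that size. Ours is exponential in $|\Pi|$, with i.i.d. contexts of known distribution. Golowich et al. (2024) give regression-oracle lower bounds for multi-step reinforcement learning.

We borrow several ideas. The hard class uses almost independent sign patterns (Kleitman and Spencer, 1973; Naor and Naor, 1993), and its statistical analysis is Assouad's method. Our algorithm uses halving (Littlestone, 1988) in the manner of query learning (Hegedüs, 1995). The integral in Lemma B.6 is a two-action form of the envelope identity (Myerson, 1981).

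## 2 Preliminaries

*Transfer problem.* The actions are $\pm1$ and the context set $\mathcal W$ is finite. An expert sees $W$ and a confounder $U$. The agent receives the exact distributions $P(a,y,w)$ and $P(u)$, together with causal bounds $l\le f^*\le h$, where $f^*(w,a)=\mathbb E[Y\mid do(a),w]$. In round $t$ it sees an independent context $w_t\sim P(w)$, plays $a_t$, and receives a reward $y_t\in[0,1]$ with mean $f^*(w_t,a_t)$. Its regret is
$$Reg(T)=\sum_{t=1}^T\Big(\max_a f^*(w_t,a)-f^*(w_t,a_t)\Big).$$

*Function approximation.* A compact class $\mathcal F\subset[0,1]^{\mathcal W\times\{\pm1\}}$ contains $f^*$. We grant the pruning step for free, so $\mathcal F=\mathcal F^*$. The policy $\pi_f$ is greedy for $f$, with ties going to $+1$, and $\Pi=\{\pi_f:f\in\mathcal F\}$. The agent knows $T\ge2$ and a bound $M\ge\max\{2,|\Pi|\}$.

*Oracles.* A call specifies a loss $L(f)=\sum_w L_w(f(w,+1),f(w,-1))$ and returns the whole table of a minimizer in $\mathcal F$. We consider three oracles of increasing strength.

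- **Least squares:** $L_w(x,x')=c_w(x-y_w)^2+c'_w(x'-y'_w)^2$, with nonnegative weights and real targets.
- **Pointwise:** $L_w(x,x')=\alpha_w(x)+\beta_w(x')$, with arbitrary real functions $\alpha_w,\beta_w$. This covers empirical risk minimization on $(w,a,y)$ data under any loss, convex or not.
- **Extended:** each $L_w$ is either pointwise or a polynomial of degree at most two. This also covers the treatment-effect loss of Carranza et al. (2023).

Calls may be adaptive and randomized, and all other computation is free. An agent must work for every tie-breaking rule. In the lower bounds it knows the family of instances but not which member it faces.

**Example.** Take two contexts. Let $\mathcal F$ contain every function whose policy is constantly $+1$, together with one function $f^*$ whose rows are $(v_1+\epsilon,v_1-\epsilon)$ and $(v_2-\epsilon,v_2+\epsilon)$, where $0<\epsilon\le0.1$. A classification oracle finds the policy $(+1,-1)$ in one call. Regression on the targets $(1,0)$ and $(0,1)$ misses it: $f^*$ has loss at least $0.64$, whereas the rows $(1,0)$ and $(\frac12,\frac12)$ have loss $0.5$.

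This suggests that finding a policy requires guessing the reward levels $v_w$, which do not affect any decision. Our construction forces many such guesses to succeed in a single call.

## 3 Learning policies via regression

### 3.1 Lower bounds

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $m\ge2$ and $B\ge C_0$ be integers with $T\ge C_0mB^2\log^2T$. For each of the pointwise and extended oracles, there is a family of instances with Bernoulli rewards such that:*

1. *all members share $P(a,y,w)$, $P(u)$ and causal bounds of width $B\sqrt{m/T}$;*
2. *all members satisfy $|\Pi|\le C_0^k\log m$ and $\log|\mathcal F|\le C_0mB^2\log^3T$;*
3. *every agent limited to $B^k$ calls has, on some member,*
$$\mathbb E[Reg(T)]\ge\frac{\sqrt{mT}}{40}\quad\text{(pointwise)},\qquad \mathbb E[Reg(T)]\ge\frac{\sqrt{mT}}{40B}\quad\text{(extended)}.$$

Every function in these classes is the causal effect of a model compatible with the expert's data. Hence no valid bounds computed from those data can remove any of them.

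**Corollary 3.2** *Fix $q\ge1$ and $0<\delta<\alpha\le1$. For all large $T$ there is a family with $\log|\mathcal F|\le T^\alpha$ and $|\Pi|=O_{q,\delta}(\log T)$ on which every agent limited to $T^q$ extended calls has worst-case expected regret at least $T^{(1+\alpha)/2-\delta}$.*

On this family, the guarantee of Gong and Zhang (2023) is $\widetilde O(T^{(1+\alpha)/2})$ with $O(\log T)$ calls. Any polynomial number of stronger calls improves it by at most about $T^\delta$. An agent holding the list $\Pi$ would have regret $O(\sqrt{T\log\log T})$.

### 3.2 A matching algorithm

Algorithm 1 guesses the rewards at $k$ contexts at a time. It may never retrieve the optimal policy. We show that this policy is nevertheless well approximated by a majority vote of retrieved policies, or by a Boolean function of few of them.

---

**Algorithm 1** Policy retrieval by regression

**Input:** $T$, $M$, an integer $k$, and $N=\max\{M,T\}$

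1. Draw a pool of $n=2N(N+1)$ independent contexts from $P(w)$.
2. For each nonempty set of at most $k$ pool contexts, try every assignment of targets in $\{0,\frac1T,\dots,1\}$ to its context–action pairs, with unit weights. Let $\Pi_0$ be the set of policies of the answers.
3. Form every nonempty $V\subset\Pi_0$ obtained by prescribing the actions at up to $k-2$ pool contexts.
4. Let $\mathcal H$ contain the majority vote of each $V$, with ties going to $+1$. If $|V|\le4M/2^k$, also include every Boolean function of $(\pi(w))_{\pi\in V}$.
5. Run Exp4 on $\mathcal H$.

---

**Theorem 3.3** *For $2\le k\le T$, Algorithm 1 makes at most $N^{8k}$ least-squares calls and has*
$$\mathbb E[Reg(T)]=O\Big(\sqrt{T\big(\min\{M,k\log N\}+2^{4M/2^k}\big)}\Big).$$

Let $\mathfrak R_T(M,Q)$ be the minimax expected regret with $Q$ calls, over all instances with $|\Pi|\le M$.

**Corollary 3.4** *There is an absolute constant $C$ such that, for integers $q\ge C$, $M\ge C^q$ and $T\ge e^M$, both the least-squares and the pointwise oracle satisfy*
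$$\sqrt T\exp\big(M/C^q\big)\le\mathfrak R_T(M,T^q)\le\sqrt T\exp\big(M/2^{q/9}\big).$$

This also gives the cost of a logarithmic dependence. For $M\le T$, the choice $k=\lceil\log_2M\rceil+2$ yields regret $O(\sqrt{T\log M\log T})$ with $T^{O(\log M)}$ calls. Conversely, take $M$ large, $T=\lceil e^M\rceil$ and $q=\lfloor\log M/(2\log C)\rfloor$. Then $T^q$ calls leave regret at least $e^{\sqrt M}\sqrt T$. At this horizon, regret $\mathrm{poly}(M,\log T)\sqrt T$ therefore takes $T^{\Theta(\log M)}$ calls.

### 3.3 Convex classes

Pruning by causal bounds preserves convexity, so convex classes deserve separate treatment. Such a class can have arbitrarily large dimension while inducing few policies. We prove, however, that its reward differences have small Rademacher complexity wherever two members disagree with a margin. Contexts at which the class fits pure noise can then be downweighted safely.

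**Theorem 3.5** *If $\mathcal F$ is compact and convex, Algorithm 2 in Appendix A.2 makes $O(T^2)$ least-squares calls and has*
$$\mathbb E[Reg(T)]=O\big(T^{5/6}(\log M)^{1/6}(\log T)^{1/3}\big).$$

| Class and oracle | Calls | Regret | Source |
|---|---|---|---|
| any, classification | polynomial | $\widetilde O(\sqrt{T\log M})$ | Agarwal et al. (2014) |
| finite, least squares | $O(\log T)$ | $\widetilde O(\sqrt{T\log\lvert\mathcal F^*\rvert})$ | Gong and Zhang (2023) |
| worst case, least squares or pointwise | $T^q$ | $\sqrt T\exp(M2^{-\Theta(q)})$ | Corollary 3.4 |
| any with $M\le T$, least squares | $T^{O(\log M)}$ | $O(\sqrt{T\log M\log T})$ | Theorem 3.3 |
| convex, least squares | $O(T^2)$ | $\widetilde O(T^{5/6}\log^{1/6}M)$ | Theorem 3.5 |

Table 1: Regret with two actions. The third row is a minimax rate, valid in the range of Corollary 3.4.

## 4 Conclusion

With polynomially many regression calls, a small policy space helps far less than its statistical complexity suggests, even after pruning by causal bounds. Our results count oracle calls, and Algorithm 1 need not be efficient in other respects. We have not determined the constant in $2^{-\Theta(q)}$ or the dependence on the number of actions. We also do not know whether convex classes admit regret $\widetilde O(\sqrt{T\log M})$ with $\mathrm{poly}(T)$ calls.

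Appendix A gives the constructions, Appendix B the proofs, and Appendix C the standard results we quote.

## A Omitted constructions

### A.1 The hard family

Let $s=1$ for the pointwise oracle and $s=B$ for the extended oracle. Set
$$\epsilon=\tfrac18\sqrt{m/T},\quad b=4B\epsilon,\quad \ell=\lceil2\log T\rceil,\quad n=\ell^2B^2,\quad r=18(k+2).$$
For large $C_0$, the hypotheses of Theorem 3.1 give $mn\le T$ and $\ell\ge3$. Hence $\ell b\le\frac12$ and $b\le\frac14$.

**Rewards.** Contexts $w=(i,j)$ are uniform on $[m]\times[n]$, and we call $i$ the block of $w$. Define
$$\mathcal V=\{\tfrac12+4\epsilon x:x=0,\dots,B-1\},\qquad \mathcal G=\{\epsilon2^{-x}:x=0,\dots,s-1\}.$$
A member of the family consists of a sign $\theta_i\in\{\pm1\}$ for each block and a pair $(v_w,g_w)\in\mathcal V\times\mathcal G$ for each context. Its reward function is
$$f^*(w,a)=v_w+a\theta_ig_w .$$

**The class.** Let $\mathcal R=\{v\pm g:v\in\mathcal V,g\in\mathcal G\}\subset[\frac12-b,\frac12+b]$. For a sign $\sigma$, let
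$$H_\sigma=\{(x,x')\in\mathcal R^2:\sigma(x-x')>0\}.$$
If $m>r$, let $\mathcal C$ be the list of sign vectors in Lemma B.1. Otherwise let it be all of $\{\pm1\}^m$.

A function $f$ is a *decoy* if some $c\in\mathcal C$ satisfies $(f(w,+1),f(w,-1))\in H_{c_i}$ for every $w=(i,j)$. The set $\mathcal J$ of decoys is the same for all members, and $\mathcal F=\mathcal J\cup\{f^*\}$. The oracle breaks ties by a fixed order that places decoys first.

We have $|\Pi|\le|\mathcal C|+1$ and $\log|\mathcal F|\le2mn\log(2B^2)$, which gives item 2 of the theorem.

**The expert.** The confounder $U\in\{0,\pm1\}$ is independent of $W$, with $P(U=1)=P(U=-1)=2b$. The expert plays $U$ if $U\ne0$ and a uniform action otherwise. The reward is Bernoulli with mean $\frac12$, except when $u=-a$, where its mean is
$$\tfrac12+\frac{f^*(w,a)-1/2}{2b}\in[0,1].$$
Thus $\mathbb E[Y\mid do(a),w]=f^*(w,a)$. The expert never meets the exceptional case, so in its data $A$, $Y$ and $W$ are independent and uniform. We give the agent the bounds $[\frac12-b,\frac12+b]$, which proves item 1. The same model works with any decoy in place of $f^*$.

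### A.2 The algorithm for convex classes

Put $d=\log M\log^2T$. Theorem 3.5 is trivial if $d\ge T$. Otherwise set $n=\lceil T^{5/6}d^{1/6}\rceil\le T$ and $\mu=(d/n)^{2/5}\le1$.

Given the first $n$ contexts, define
$$G=\big\{(f(w_t,+1)-f(w_t,-1))_{t\le n}:f\in\mathcal F\big\}\subset[-1,1]^n,$$
$$\rho(\omega)=\mathbb E_\sigma\max_{g\in G}\sum_t\sigma_t\omega_tg_t,\qquad \Psi(\omega)=\rho(\omega)+\mu\sum_t(1-\omega_t),$$
where the $\sigma_t$ are independent uniform signs.

---

**Algorithm 2** Filtered regression

1. Play $n$ uniform actions and record $z_t=a_t(2y_t-1)$.
2. Using the contexts but not the $z_t$, find $\omega\in[0,1]^n$ whose suboptimality $\zeta=\Psi(\omega)-\min_{[0,1]^n}\Psi$ has $\mathbb E\zeta\le1$.
3. Find $\hat g\in G$ that minimizes $\sum_t\omega_t(g_t-z_t)^2$ to within $1$.
4. For each $t$, find $g^{t,+},g^{t,-}\in G$ that maximize and minimize $g_t$ to within $1/(4n)$. Draw independent uniform $\beta_t\in[0,1]$ and set
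$$\tilde g=\Big(1-\frac1n\Big)\hat g+\frac1{n^2}\sum_t\big(\beta_tg^{t,+}+(1-\beta_t)g^{t,-}\big).$$
5. In the remaining rounds, follow the policy of the corresponding function $\tilde f\in\mathcal F$.

---

**Implementation.** A linear function on $G$ has the form $\langle u,f\rangle$, with $u$ supported on at most $2n$ context–action pairs. Unit-weight regression on those pairs with targets $u/\lambda$ maximizes $\langle u,f\rangle-\frac\lambda2\|f\|^2$. It therefore maximizes $\langle u,f\rangle$ to within $\lambda n$. So one call solves a linear problem over $G$ to any prescribed accuracy.

For step 2, draw $\sigma$ and maximize $\sum_t\sigma_t\omega_tg_t$ to within $\frac12$. The vector $(\sigma_tg_t-\mu)_t$ has norm at most $2\sqrt n$, and its mean is a subgradient of $\Psi$ up to additive error $\frac12$. By (C4), averaging $16n^2$ projected gradient iterates gives $\mathbb E\zeta\le1$.

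Step 3 takes $O(n)$ calls by (C5), and step 4 takes $2n$. Every point of $G$ produced is a convex combination of oracle answers, so the agent knows $\tilde f$.

## B Deferred proofs

### B.1 Proof of Theorem 3.1

We use the notation of Appendix A.1.

**Lemma B.1** *For $m>r$, there is a list $\mathcal C$ of $\lceil27\cdot2^{r+1}(r+2)\log(2m)\rceil$ vectors in $\{\pm1\}^m$ with the following property. Every pattern on $r$ coordinates is matched by some entry. Among the matching entries, each sign has frequency at most $2/3$ at every other coordinate.*

*Proof.* Draw the entries independently and uniformly. There are at most $(2m)^{r+1}$ patterns on $r+1$ coordinates. By (C1), the count of a given pattern falls outside $[\frac23,\frac43]$ times its mean with probability at most $2(2m)^{-r-2}$. Hence some list has all counts in this range. Any two of its counts are positive and within a factor of two. ∎

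Consider a loss $L$. Add a constant to each $L_w$ so that its minimum on $H_{+1}\cup H_{-1}$ is zero, and put
$$D_w=\max_\sigma\min_{H_\sigma}L_w .$$
Given a sign $\theta$, call a pair $(v,g)$ *cheap* at $w$ if $L_w(v+\theta g,v-\theta g)<\frac34D_w$.

**Lemma B.2** *If $L_w$ is pointwise, then for each $g$ at most three values of $v$ are cheap. If $L_w$ has degree at most two, then for each $v$ at most six values of $g$ are cheap.*

*Proof.* By exchanging the two coordinates, assume $\theta=+1$, and write $D=D_w$. If a cheap pair exists, then $D>0$ and $L_w\ge D$ on $H_{-1}$.

Suppose $L_w(x,x')=\alpha(x)+\beta(x')$, and let $v<v'$ be cheap for the same $g$. Since $v'-v\ge4\epsilon>2g$, the point $(v+g,v'-g)$ lies in $H_{-1}$. Therefore
$$\alpha(v+g)-\alpha(v'+g)=L_w(v+g,v'-g)-L_w(v'+g,v'-g)>D/4 .$$
Four cheap values $v_1<\dots<v_4$ would give
$$L_w(v_4+g,v_1-g)<L_w(v_1+g,v_1-g)-\tfrac34D<0 .$$
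This contradicts the normalization, because $(v_4+g,v_1-g)\in H_{+1}$.

Now suppose $\varphi(x)=L_w(v+x,v-x)$ has degree at most two. Among seven cheap values of $g$, we can choose $x<y<z$ with $y\ge32x$ and $z\ge2y$. The values of $\varphi$ at these points lie in $[0,D]$. Its divided differences thus satisfy
$$|\varphi[x,y]|\le\frac D{y-x},\qquad|\varphi[x,y,z]|\le\frac{2D}{(y-x)(z-x)} .$$
Newton's interpolation formula and $x+y\le z-x$ give
$$\varphi(-x)=\varphi(x)-2x\,\varphi[x,y]+2x(x+y)\,\varphi[x,y,z]<\tfrac34D+\tfrac6{31}D<D .$$
This is impossible, because $(v-x,v+x)\in H_{-1}$. ∎

For either oracle, it follows that at most a fraction $6/B$ of $\mathcal V\times\mathcal G$ is cheap at each context. Say that $L$ *exposes* $f^*$ if $L(f^*)<\min_{\mathcal J}L$. A call that does not expose $f^*$ receives the same answer from $\mathcal F$ as from $\mathcal J$.

**Lemma B.3** *Fix $\theta$ and a permitted loss $L$. Suppose the pairs $(v_w,g_w)$ are independent, and each has law at most $e^{24}$ times the uniform law. Then $L$ exposes $f^*$ with probability at most $B^{-k-2}$.*

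*Proof.* If $m\le r$, then $f^*\in\mathcal J$ and there is nothing to prove. Otherwise define, for each block,
$$D_i=\sum_jD_{(i,j)},\qquad\Lambda_i(\sigma)=\sum_j\min_{H_\sigma}L_{(i,j)} .$$
At each context one of the two minima is $0$ and the other is $D_w$. Hence $\Lambda_i(+1)+\Lambda_i(-1)=D_i$. Choose $\sigma_i$ to minimize $\Lambda_i$, so that $\Lambda_i(\sigma_i)\le D_i/2$.

Let $I$ consist of $r$ blocks with the largest $D_i$, and let $\tau=\min_{i\in I}D_i$. The best decoy with pattern $c$ has loss $\sum_i\Lambda_i(c_i)$. Averaging over the entries of $\mathcal C$ that agree with $\sigma$ on $I$ gives
$$\min_{\mathcal J}L\le\sum_{i\in I}\Lambda_i(\sigma_i)+\tfrac23\sum_{i\notin I}D_i .\tag{1}$$

Let $Z_w$ indicate that $(v_w,g_w)$ is cheap for the sign of its block. Put $z_i=\sum_jD_{(i,j)}Z_{(i,j)}/D_i$, with $0/0=0$. The loss $E_i$ of $f^*$ on block $i$ satisfies
$$E_i\ge\tfrac34D_i(1-z_i),\qquad E_i\ge\Lambda_i(\sigma_i).$$
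For $i\in I$, these inequalities give
$$E_i-\Lambda_i(\sigma_i)\ge\max\{0,D_i(\tfrac14-\tfrac34z_i)\}\ge\tau(\tfrac1{12}-\tfrac34z_i).$$
For $i\notin I$, they give $E_i-\frac23D_i\ge D_i(\frac1{12}-\frac34z_i)$. Combining these with (1),
$$L(f^*)-\min_{\mathcal J}L\ge\tfrac34\sum_i\min\{D_i,\tau\}\big(\tfrac19-z_i\big).\tag{2}$$

If $\tau=0$, exposure is impossible. Otherwise, for $w=(i,j)$ set
$$\lambda_w=\frac{\min\{D_i,\tau\}}{\tau}\cdot\frac{D_w}{D_i}\in[0,1].$$
These weights depend only on $L$, and $S=\sum_w\lambda_w\ge r$. By (2), exposure requires $\sum_w\lambda_wZ_w>S/9$.

The $Z_w$ are independent, with means at most $p=6e^{24}/B$. For large $C_0$ we have $9ep\le B^{-1/2}$. By (C1), exposure has probability at most $(9ep)^{S/9}\le B^{-r/18}=B^{-k-2}$. ∎

Now draw all $\theta_i$, $v_w$ and $g_w$ independently and uniformly. Generate a table $\mathcal D=(w_t,Y_t(+1),Y_t(-1))_{t\le T}$, whose rewards are conditionally independent Bernoulli variables with means $f^*(w_t,\pm1)$. The agent observes $Y_t(a_t)$, which reproduces the bandit process.

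**Lemma B.4** *There is an event determined by $\mathcal D$, of probability at least $1-B^{-2}$, on which the law of $(v_w,g_w)_w$ given $(\theta,\mathcal D)$ satisfies the hypothesis of Lemma B.3.*

*Proof.* The prior and the likelihood factor over contexts, which gives independence. Let $N_w$ count the visits to $w$, and let $S_{w,a}=\sum_{t:w_t=w}(2Y_t(a)-1)$. Take the event that $b|S_{w,a}|\le1$ and $b^2N_w\le1$ for all $w,a$.

Put $\nu=T/(mn)$, so that $b^2\nu=1/(4\ell^2)$. For every $f^*$ and $0\le\lambda\le1$,
$$\mathbb Ee^{\pm\lambda S_{w,a}}\le e^{\nu(2b\lambda+\lambda^2)},\qquad\mathbb Ee^{\lambda N_w}\le e^{2\nu\lambda}.$$
Use $\lambda=\ell b$ in the first bound and $\lambda=\ell b^2$ in the second. Both right-hand sides are then at most $e$. By Markov's inequality, the event fails with probability at most $5mn\,e^{1-\ell}\le5e/T\le B^{-2}$.

We have $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$. So the log-likelihood at $(w,a)$ of any mean in $[\frac12-b,\frac12+b]$, relative to the mean $\frac12$, has absolute value at most $2b|S_{w,a}|+4b^2N_w$. On our event this is at most $6$. Any two values of $(v_w,g_w)$ therefore have likelihood ratio at most $e^{24}$. ∎

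*Proof of item 3.* Couple the real run with a simulated run that uses the same table and random seed, but whose oracle minimizes over $\mathcal J$. The simulated calls, at most $B^k$ of them, are functions of $\mathcal D$ and the seed. The two runs coincide unless one of these calls exposes $f^*$. Conditioning on $\theta$, $\mathcal D$ and the seed, Lemmas B.3 and B.4 show that the runs differ with probability at most $2B^{-2}$.

Consider round $t$ of the simulated run. Condition on $w_t=(i,j)$, on all pairs $(v_w,g_w)$, and on all signs except $\theta_i$. Changing $\theta_i$ moves each mean in block $i$ by at most $2\epsilon$, and all means lie in $[\frac14,\frac34]$. Since $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$, the two laws of the earlier rows of $\mathcal D$ have divergence at most
$$\frac Tm\cdot2\cdot\frac{16}3\cdot4\epsilon^2=\frac23 .$$
By Pinsker's inequality, $a_t\ne\theta_i$ with conditional probability at least $(1-\sqrt{1/3})/2>1/5$.

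Such a mistake costs $2g_{w_t}$, and $\mathbb Eg_{w_t}\ge\epsilon/s$. No round costs more than $2\epsilon$. The real regret, averaged over the family, is therefore at least
$$\frac{2\epsilon T}{5s}-\frac{4\epsilon T}{B^2}\ge\frac{\epsilon T}{5s}=\frac{\sqrt{mT}}{40s}.$$
Some member has at least this expected regret. ∎

### B.2 Proof of Theorem 3.3

Write $\pi^*=\pi_{f^*}$. Call $w$ *clear* if $|f^*(w,+1)-f^*(w,-1)|>2\sqrt k/T$.

**Lemma B.5** *Some $h\in\mathcal H$ agrees with $\pi^*$ at every clear pool context.*

*Proof.* Take at most $k$ clear pool contexts. One of the calls uses targets within $1/(2T)$ of $f^*$ at all their pairs. Its answer fits these targets at least as well as $f^*$ does, so it is within Euclidean distance $\sqrt{2k}/T$ of $f^*$ on those pairs. Each reward difference is thus accurate to $2\sqrt k/T$. Consequently:

(∗) At any $k$ or fewer clear pool contexts, some member of $\Pi_0$ agrees with $\pi^*$.

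Start with $V=\Pi_0$ and repeat the following step up to $k-2$ times. Find a clear pool context at which at most half of $V$ agrees with $\pi^*$, and keep only the agreeing policies. By (∗), $V$ stays nonempty.

If at some step there is no such context, the majority vote of $V$ is the required $h$.

Otherwise the final $V$ has at most $4M/2^k$ members. By (∗), for any two clear pool contexts, some member of $V$ is correct at both. So two such contexts with the same vector $(\pi(w))_{\pi\in V}$ have the same optimal action. Thus $\pi^*$ is a Boolean function of this vector on the clear pool contexts. ∎

*Proof of the theorem.* The number of calls is at most $(n+1)^k(T+1)^{2k}\le N^{8k}$.

Put $K=2^{4M/2^k}$. The regret bound is trivial if $K>T$, so assume $K\le T$. There are at most $\min\{2^M,(2n+1)^k\}$ sets $V$, and each contributes at most $2^{K+1}$ policies. Since $2n+1\le N^5$,
$$\log|\mathcal H|\le\min\{M,5k\log N\}+K+1 .$$

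Applying step 4 to all nonempty $V\subset\Pi$ gives a class that contains $\mathcal H$ and does not depend on the pool. Its logarithmic size is at most $M+K+1$. Let $\eta$ be the probability that a fresh context is clear and the policy $h$ of Lemma B.5 is wrong there. A union bound gives $\mathbb P(\eta>x)\le e^{M+K+1-nx}$, so
$$\mathbb E\eta\le(M+K+2)/n\le1/T .$$
Following $h$ would therefore have expected regret at most $1+2\sqrt k$. The class $\mathcal H$ is fixed before play begins, so (C2) adds at most $2\sqrt{T\log|\mathcal H|}$. Since $k\le T$, the theorem follows. ∎

### B.3 Proofs of the corollaries

*Corollary 3.2.* Take $B=\lceil T^{\delta/4}\rceil$, $k=\lceil4q/\delta\rceil$ and $m=\lfloor T^{\alpha-\delta}\rfloor$ in Theorem 3.1. For large $T$ its hypotheses hold, $B^k\ge T^q$, and $\log|\mathcal F|\le T^\alpha$. The regret is at least $\sqrt{mT}/(40B)\ge T^{(1+\alpha)/2-\delta}$. ∎

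*Corollary 3.4.* A pointwise oracle can answer least-squares calls. It thus suffices to prove the lower bound for the former and the upper bound for the latter. Let $C\ge20C_0^4$ be sufficiently large.

For the lower bound, take $B=\lceil T^{1/4}\rceil$, $k=4q$ and $m=\lfloor\exp(M/C_0^{4q})\rfloor$. Then $2\le m\le T^{1/3}$, Theorem 3.1 applies, and $|\Pi|\le M$. Since $M\ge C^q$,
$$\frac{\sqrt m}{40}\ge\frac1{60}\exp(10M/C^q)\ge\exp(M/C^q).$$

For the upper bound, take $k=\lfloor q/8\rfloor$ in Theorem 3.3, where now $N=T$. This uses at most $T^q$ calls and gives regret $O(\sqrt{MT})\exp(4M2^{-q/8})$. For large $q$ and $M\ge C^q$, both $O(\sqrt M)$ and $\exp(4M2^{-q/8})$ are at most $\exp(\frac12M2^{-q/9})$. ∎

### B.4 Proof of Theorem 3.5

We use the notation of Appendix A.2, with $\operatorname{sgn}(0)=1$. The convex set $G$ has at most $M$ sign vectors. The function $\rho$ is sublinear and even in each coordinate, and hence nondecreasing in each $\omega_t\ge0$.

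**Lemma B.6** *Let $g,g'\in G$, $S\subset[n]$ and $0<\kappa\le1$. Suppose $g_tg'_t<0$ and $|g_t|,|g'_t|\ge\kappa$ for all $t\in S$. Then*
$$\rho(\mathbf 1_S)\le2\big(1+\log(1/\kappa)\big)\sqrt{2|S|\log M}.$$

*Proof.* For $x\in G$ and $t\in S$, direct integration gives
$$\big(-\operatorname{sgn}(g_t)\,x_t\big)_+=\int_0^{1/\kappa}|g_t|\,\mathbf 1\{\operatorname{sgn}(x_t+\lambda g_t)\ne\operatorname{sgn}(g_t)\}\,d\lambda .\tag{3}$$
Fix $\lambda$. By convexity, $(x+\lambda g)/(1+\lambda)\in G$. So, as $x$ varies, the vector of integrands takes at most $M$ values. Its entries are at most $\min\{1,1/\lambda\}$, because a nonzero entry requires $\lambda|g_t|\le|x_t|\le1$.

Apply (C3) and integrate over $\lambda$. The vectors on the left of (3) then have Rademacher complexity at most $(1+\log(1/\kappa))\sqrt{2|S|\log M}$. The same holds with $g'$ in place of $g$. Finally, $\operatorname{sgn}(g_t)x_t$ is the difference of these two positive parts, and multiplying coordinates by fixed signs does not change Rademacher complexity. ∎

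*Proof of the theorem.* Let $g^*\in G$ correspond to $f^*$. Given the contexts and $\omega$, the $z_t\in[-1,1]$ are independent with means $g^*_t$.

**Step 1: the weighted fit is accurate.** Comparing $\omega$ with $0$ gives $\rho(\omega)\le\mu n+\zeta$. The choice of $\hat g$ gives
$$\sum_t\omega_t(\hat g_t-g_t^*)^2\le1+2\sum_t\omega_t(z_t-g_t^*)(\hat g_t-g_t^*).$$
By symmetrization and the monotonicity of $\rho$, the last sum has conditional mean at most $2\rho(\omega)$. Hence
$$\mathbb E\sum_t\omega_t(\hat g_t-g_t^*)^2\le5+4\mu n .\tag{4}$$

**Step 2: mistakes on the sample cost little.** Call $t$ a mistake if $\operatorname{sgn}\tilde g_t\ne\operatorname{sgn}g_t^*$. It costs $|g_t^*|$, which is at most $|g^*_t-\tilde g_t|$. Call $t$ *wide* if the range of $g_t$ over $G$ has length at least $1/n$, and set $\kappa=n^{-4}$. Every mistake belongs to one of four groups.

- *The index is not wide, or $|g_t^*|<\kappa$.* Each such mistake costs at most $1/n$, so together they cost at most $1$.
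- *The index is wide and $|\tilde g_t|<\kappa$.* Here $\tilde g_t$ is affine in $\beta_t$ with slope at least $1/(2n^3)$. The expected number of such indices is at most $4n^4\kappa=4$.
- *The weight satisfies $\omega_t\ge\frac12$.* We have $|\tilde g_t-\hat g_t|\le2/n$. By (4) and Cauchy–Schwarz, these mistakes have expected total cost at most $2+\sqrt{2n(5+4\mu n)}$.
- *All other mistakes.* They form a set $S$ on which $\omega_t<\frac12$, $g^*_t\tilde g_t<0$ and $|g_t^*|,|\tilde g_t|\ge\kappa$.

To bound $|S|$, compare $\omega$ with the feasible point $\omega+\frac12\mathbf 1_S$. Sublinearity gives $\mu|S|\le\rho(\mathbf 1_S)+2\zeta$. Lemma B.6 is deterministic, so it applies to the random set $S$ and gives $\rho(\mathbf 1_S)=O(\sqrt{d|S|})$. Therefore $\mathbb E|S|=O(d/\mu^2+1/\mu)$.

With $\mu=(d/n)^{2/5}$, the expected total cost of all mistakes is $O(n(d/n)^{1/5})$.

**Step 3: generalization.** The final policy belongs to $\Pi$. By Hoeffding's lemma, the largest excess over $\Pi$ of true cost per round above empirical cost has mean at most $\sqrt{\log M/(2n)}$. Consequently
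$$\mathbb E[Reg(T)]\le n+O\big(T(d/n)^{1/5}\big)=O\big(T^{5/6}d^{1/6}\big).\qquad∎$$

## C Related materials

**(C1) Chernoff bounds.** Let $X$ be a sum of independent $[0,1]$-valued variables. If $\mathbb EX\le\mu\le t$, then $\mathbb P(X\ge t)\le(e\mu/t)^t$. Also, $\mathbb P(|X-\mathbb EX|\ge\mathbb EX/3)\le2e^{-\mathbb EX/27}$.

**(C2) Exp4** (Lattimore and Szepesvári, 2020, Theorem 18.1). With two actions and rewards in $[0,1]$, Exp4 has expected regret at most $2\sqrt{T\log|\mathcal H|}$ against each member of a finite policy set $\mathcal H$.

**(C3) Massart's lemma.** For a set of at most $M$ vectors of Euclidean norm at most $R$, we have $\mathbb E\max_x\langle\sigma,x\rangle\le R\sqrt{2\log M}$.

**(C4) Online gradient descent** (Zinkevich, 2003). Consider a compact convex set of diameter $D$ and $J$ linear losses with gradients of norm at most $R$. Projected gradient descent with step $D/(R\sqrt J)$ has regret at most $DR\sqrt J$.

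**(C5) Frank–Wolfe** (Jaggi, 2013, Theorem 1). A $\beta$-smooth convex function on a compact convex set of diameter $D$ can be minimized to within $\varepsilon$ using $O(1+\beta D^2/\varepsilon)$ sufficiently accurate linear optimizations. The output is a convex combination of their answers.
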